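# The Exact Law of the False Jumps of the Fused Lasso

Claude

*Autonomous unpublished manuscript*

Rinaldo's *Corrections* to Rinaldo (2009) express the probability that the fused lasso makes no mistake in terms of discrete Brownian bridges, and bound it for staircase signals by a theorem of Andersen (1953). In this paper I determine the law of the mistakes. For i.i.d. noise with a continuous distribution and any tuning parameter $\lambda$, one Riccati equation gives the generating function of the number of false jumps in a block whose boundary dual variables are set to their correct values. If the noise is centered and has $2+\eta$ moments, the excursions of the fit away from the signal have an explicit, universal limiting density as $\lambda\to\infty$. This yields a central limit theorem for the number of false jumps, with leading constants in closed form. That theorem assumes a fixed number of true jumps, of size bounded below and spaced at least of order $\lambda^2$ apart, and a diverging variance.

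## 1 Introduction

Suppose that
$$Y_i=\mu^0_i+\epsilon_i,\qquad i=1,\dots,n,$$
where the errors are i.i.d. with a continuous distribution function. For asymptotic statements we also assume that
$$\mathbb E\epsilon_1=0,\qquad \mathbb E\epsilon_1^2=\sigma^2,\qquad \mathbb E|\epsilon_1|^{2+\eta}<\infty\ \text{ for some }\eta\in(0,1]. \tag{1}$$
The jump set $\mathcal J^0=\{i:\mu_i^0\ne\mu^0_{i-1}\}$ has $J$ elements. It divides the coordinates into *blocks* of lengths $b_1,\dots,b_{J+1}$. We write $b_{\min}$ for the shortest length and $\delta$ for the smallest jump size. The fused lasso is
$$\widehat\mu=\operatorname{argmin}_{\mu}\ \tfrac12\|Y-\mu\|^2+\lambda\|\mu\|_{\rm TV},\qquad \|\mu\|_{\rm TV}=\sum_{i=2}^n|\mu_i-\mu_{i-1}|,$$
and its jump set is $\widehat{\mathcal J}$.

The *Corrections* and Rojas and Wahlberg (2014) show that $\widehat{\mathcal J}\neq\mathcal J^0$ is the typical outcome. We ask what $\widehat{\mathcal J}$ is instead. Our main results are a finite-sample formula (Theorem 3.1) and an explicit limit for the joint law of all the jump locations and fitted levels in an excursion (Theorem 3.2). They have the following consequence.

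**Theorem 1.1.** *Fix a continuous noise law satisfying (1), an integer $J\ge0$ and $c>0$. Let $n,\lambda\to\infty$ with $\delta\ge c$ and $b_{\min}\ge c\lambda^2$. Put*
$$V_n=v\,\frac{\sigma^2n}{4\lambda^2}+2J\log\lambda,\qquad v=3\pi^2+4\zeta(3)+8\zeta'(2)-\frac{4\pi^2}{3}\log(2\pi)=2.731\ldots$$
*There is a number $\nu_\lambda$, depending only on $\lambda$ and the noise law, such that*
$$\nu_\lambda=(1+o(1))\frac{\pi^2\sigma^2}{12\lambda^2}$$
*and, whenever $V_n\to\infty$,*
$$\frac{|\widehat{\mathcal J}\setminus\mathcal J^0|-n\nu_\lambda-2J\log\lambda}{\sqrt{V_n}}\ \Longrightarrow\ N(0,1).$$
*If $n/\lambda^2\to\infty$, the number of local extrema of $\widehat\mu$ is $(1+o_P(1))(\pi^2+3)\sigma^2n/(36\lambda^2)$.*

For $\lambda\asymp\sqrt n$, the tuning that gives a nearly parametric error (Lin et al., 2016), there are about $J\log n$ false jumps, with or without staircases. For the minimax tuning $\lambda\asymp n^{1/3}$ of Mammen and van de Geer (1997), the term $n\nu_\lambda$ dominates.

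The best earlier bound I know on the number of jumps is Theorem 4.1 of Fan and Guan (2018). It is a lower bound of order $n\sigma^2/(\lambda^2\log n)$ for pure Gaussian noise. Ghoshal, Goswami and Chatterjee (2026) describe the limit of one fitted coordinate as a min-max functional of Brownian motion; see also Ota and Kuzumoto (2026). In continuous time the fused lasso is the derivative of a taut string (Davies and Kovac, 2001). For the Brownian taut string, Schertzer (2018) found a renewal structure based on Neveu and Pitman (1989), and Lifshits and Podchishchailov (2025) found the occupation law of the derivative. To my knowledge the joint law of the jumps was known only for the problem with one barrier, which is isotonic regression (Andersen, 1954; Spitzer, 1956; Groeneboom, 1983). The fused lasso has two barriers.

## 2 The Primal and Dual Solutions

Throughout, $h=2\lambda$ and $S_k=\epsilon_1+\dots+\epsilon_k$. For data $y\in\mathbb R^b$ and $s,s'\in\{-1,0,1\}$, the *$(s,s')$ solution* is the minimizer $f$ of
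$$\tfrac12\|y-f\|^2+\lambda\|f\|_{\rm TV}+\lambda sf_1-\lambda s'f_b.$$
Its dual variables are $z_k=\lambda s+\sum_{i\le k}(f_i-y_i)$, for $0\le k\le b$. It is the only vector that satisfies the KKT conditions
$$z_b=\lambda s',\qquad |z_k|\le\lambda,\qquad z_k=\lambda\operatorname{sgn}(f_{k+1}-f_k)\ \text{ if }f_{k+1}\ne f_k. \tag{2}$$
The fused lasso is the $(0,0)$ solution for $Y$.

By (2), cutting a solution at a jump gives two solutions. Conversely, an $(s,s'')$ solution and an $(s'',s')$ solution glue to an $(s,s')$ solution if the jump between them has sign $s''$. So we may solve each block separately, using the signs of the adjacent true jumps. The result is $\widehat\mu$ whenever it jumps in the correct direction at each point of $\mathcal J^0$. For fixed $n$ and $\lambda$, this has probability tending to one as $\delta\to\infty$.

We shall often use the identity
$$\sum_{i<k\le j}(y_k-f_k)=z_i-z_j. \tag{3}$$
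For instance, let $I$ be a maximal interval on which $f>a$, and $I'$ a maximal interval on which $f\le a$, neither containing an endpoint. Then
$$\sum_{I}(y_k-a)\ge h,\qquad \sum_{I'}(y_k-a)\le-h. \tag{4}$$

A *piece* is a maximal interval on which $f$ is constant. It is a *step* if it is entered and left with the same sign, a *peak* if the signs are $(+,-)$, and a *valley* if they are $(-,+)$. With $a_k=(S_k+\lambda(s'-s))/k$, define the atomless measures
$$K_{ss'}(k,da)=\mathbb P\big(a_k\in da,\ \ |\lambda s+ja_k-S_j|\le\lambda\text{ for }0<j<k\big).$$

For prescribed pieces and signs, (2) imposes one such condition on each piece and requires the levels to be ordered as the signs dictate. Distinct pieces involve independent errors. This is the argument behind Lemma 3.1 of the *Corrections*, applied to an arbitrary pattern, and it proves the following.

**Lemma 2.1.** *Let $k_1+\dots+k_m=b$. The probability that the $(s_0,s_m)$ solution for $(\epsilon_1,\dots,\epsilon_b)$ has pieces of lengths $k_1,\dots,k_m$ and levels in $da_1,\dots,da_m$ is*
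$$\prod_{i=1}^mK_{s_{i-1}s_i}(k_i,da_i),\qquad s_i=\operatorname{sgn}(a_{i+1}-a_i)\ \text{ for }0<i<m. \tag{5}$$

Write $K_+=K_{+-}$ for peaks and $K_-=K_{-+}$ for valleys. Let $R_k$ be the range of the bridge $S_j-jS_k/k$, $0\le j\le k$. Almost surely, exactly one cyclic shift of the increments makes this bridge nonnegative. Shifts preserve $S_k$ and $R_k$ (compare Andersen, 1953, and Kac, 1954). Hence both kinds of step have the kernel
$$K_0(k,da)=\frac1k\,\mathbb P(S_k/k\in da,\ R_k\le h). \tag{6}$$
In particular, the solution on a staircase block has no false jump with probability $\mathbb P(R_b\le2\lambda)/b$. The value $1/b$ in the *Corrections* is the case $\lambda=\infty$.

Call a path $X_0=0,X_1,\dots,X_b$ an *ascent* if
$$X_b>h,\qquad 0<X_k<X_b\ \ (0<k<b),\qquad X_j-X_i>-h\ \ (i<j).$$
Call it a *descent* if $-X$ is an ascent. The next lemma is a form of the level-set description of total variation minimizers (Chambolle, 2005).

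**Lemma 2.2.** *The $(+,-)$ solution for $(\epsilon_1,\dots,\epsilon_b)$ exceeds $a$ everywhere if and only if $X_k=S_k-ka$ is an ascent.*

*Proof.* If $f>a$, then (3) gives $X_j-X_i>z_i-z_j$. The right side is at least $-h$. It is at least $0$ if $i=0$ or $j=b$, and equals $h$ if both hold.

Otherwise let $(i,j]$ be a maximal interval on which $f\le a$. Then $X_j-X_i\le z_i-z_j$, which equals $-h$, $0$ or $h$ according as neither, one or both of $i=0$ and $j=b$ hold. So $X$ is not an ascent. ∎

Now let the errors be centered. Let $\tau_1$ be the first time at which $S$ has risen by $h$ from its running minimum, and let $g_1$ be the time of that minimum. Let $\tau_2$ be the first later time at which $S$ has fallen by $h$ from its maximum since $\tau_1$, and let $g_2$ be the time of that maximum. Continue alternately. This is the construction of Neveu and Pitman (1989).

**Lemma 2.3.** *The segments of $S$ between successive $g_j$ are independent, and are alternately ascents and descents. The $(+,-)$ solution on an ascending segment has the law (5), taken over all lengths, restricted to positive levels and divided by its total mass $\omega$. The symmetric statement holds for descents.*

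*If $(g_{j-1},g_{j+1}]$ lies in one block, then $\widehat\mu-\mu^0$ changes sign between $g_j$ and $g_j+1$, upwards for odd $j$ and downwards for even $j$.*

*Proof.* Up to null sets, $g_1,\dots,g_m$ take prescribed values exactly when the following hold:

- $S$ attains its minimum over $[0,g_1]$ at $g_1$ without having risen by $h$;
- the intermediate segments are alternately ascents and descents;
- after $g_m$, the walk moves by $h$ in the next direction before recrossing $S_{g_m}$.

These events involve disjoint sets of errors. Together with Lemmas 2.1 and 2.2, this gives the first part.

For the second part, put $f=\widehat\mu-\mu^0$ and $g=g_j$ with $j$ odd. Suppose $f_{g+1}\le0$. Take the largest $k\le g_{j+1}$ such that $f\le0$ on $(g,k]$. By (3), $S_k-S_g\le z_g-z_k$. This is at most $0$ if $k<g_{j+1}$, and at most $h$ if $k=g_{j+1}$. Neither is possible for an ascent, so $f_{g+1}>0$. The same argument to the left gives $f_g<0$. Even $j$ is symmetric. ∎

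We call the solutions on these segments the positive and negative *excursions*. Between the cut points of a block, $\widehat\mu-\mu^0$ is a concatenation of excursions, whatever the rest of the signal may be.

## 3 The Law of the False Jumps

### Finite Samples

Fix $0<q<1$ and $0\le x\le1$. For $e\in\{0,+,-\}$ put
$$W_e(da)=\sum_{k\ge1}q^kK_e(k,da).$$
Let $N_b^{ss'}$ be the number of pieces of the $(s,s')$ solution for $b$ errors, which is one more than its number of false jumps. Define
$$\rho_+(a)=\sum_{b\ge1}q^b\,\mathbb E\big[x^{N_b^{+-}};\ \text{all levels exceed }a\big].$$
Define $\rho_-(a)$ in the same way from the $(-,+)$ solution with all levels below $a$.

**Theorem 3.1.** *For every continuous noise law and every $\lambda>0$, the function $\rho_+$ is the unique bounded solution of*
$$\rho_+(a)=x\int_a^\infty\big(dW_++2\rho_+\,dW_0+\rho_+^2\,dW_-\big). \tag{7}$$
*The generating functions for non-staircase and staircase blocks are*
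$$\sum_{b\ge1}q^b\,\mathbb Ex^{N_b^{+-}}=\rho_+(-\infty),\qquad 1+\sum_{b\ge1}q^b\,\mathbb Ex^{N_b^{++}}=\exp\Big\{x\int_{\mathbb R}(dW_0+\rho_+\,dW_-)\Big\}. \tag{8}$$
*The opposite signs follow on replacing $\epsilon$ by $-\epsilon$.*

*Proof.* In (5), split a $(+,-)$ configuration at its lowest piece, which is almost surely unique. If it is the only piece, it is a peak. If it is the first or the last of several, it is a step, and the rest is a $(+,-)$ configuration above its level. Otherwise it is a valley with such a configuration on each side. These cases give the three terms in (7). Uniqueness follows from Gronwall's inequality, since the $W_e$ are finite and atomless.

In a $(+,+)$ configuration, consider the pieces that are lower than all later ones. Their levels increase. Each is either a step that directly follows the previous such piece (or the boundary), or a valley separated from it by a $(+,-)$ configuration above the valley's level. If there are $m$ such pieces, the total weight is $(x\int(dW_0+\rho_+dW_-))^m/m!$. Summing over $m$ gives (8). ∎

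When $\lambda=\infty$ there are no valleys and $W_0(\mathbb R)=-\log(1-q)$. The second formula in (8) becomes $(1-q)^{-x}$, which is the theorem of Andersen (1954).

### Large Penalties

For $p\ge0$ and $u\in\mathbb R$, put $\kappa=\sqrt{u^2+2p}$ and
$$C=\kappa\coth\kappa,\qquad D=\frac{\kappa}{\sinh\kappa},\qquad A=\partial_pC,\qquad B=-\partial_pD.$$
Primes denote derivatives in $u$, so $C'=uA$ and $D'=-uB$. Differentiating $C^2-D^2=\kappa^2$ and $C/D=\cosh\kappa$ in $p$ gives
$$AC+BD=1,\qquad AD+BC=D. \tag{9}$$
For $e\in\{0,1\}$ let
$$\theta_e(t)=\sum_{j\ge1}(-1)^{e(j-1)}\pi^2j^2\exp(-\pi^2j^2t/2).$$
The partial fraction expansions of $C$ and $D$ show that
$$A=\int_0^\infty e^{-\kappa^2t/2}\,t\theta_0(t)\,dt,\qquad B=\int_0^\infty e^{-\kappa^2t/2}\,t\theta_1(t)\,dt. \tag{10}$$

**Theorem 3.2.** *Fix a continuous noise law satisfying (1). Let a positive excursion have $N$ pieces, with lengths $t_ih^2/\sigma^2$ and levels $u_i\sigma^2/h$. As $\lambda\to\infty$, the sequence $(t_i,u_i)_{i\le N}$ converges in distribution. On $\{N=m\}$ the limit has density*
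$$\exp\Big\{-\frac12\sum_{i=1}^mt_iu_i^2-\frac12\sum_{i=0}^m|u_{i+1}-u_i|\Big\}\prod_{i=1}^mt_i\theta_{e_i}(t_i),\qquad t_i,u_i>0. \tag{11}$$
*Here $u_0=u_{m+1}=0$, and $e_i$ is $0$ for a step and $1$ for a peak or valley. Negative excursions have the mirror-image limit.*

*All joint moments of $N$, of $T=\sum t_i$ and of the number of peaks converge. Under (11), for $0\le x\le1$ and $p\ge0$, we have $\mathbb E[x^Ne^{-pT}]=r(0)$, where $r$ is the unique solution on $[0,\infty)$ of*
$$-r'=x\,(e^{-u}B+2Ar+e^uBr^2),\qquad r(u)=O(e^{-2u}). \tag{12}$$

The difficulty is that peaks and valleys are paths from one barrier to the other, and Donsker's theorem does not give their small probabilities. We get around this by using (7) backwards. At $x=1$ its solution can be found from Lemma 2.2, and the solution then determines the coefficients.

From now on we scale so that $\sigma=1$, and take $h$ large. Implied constants may depend on the noise law. We need four estimates.

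**(a)** The Kolmogorov–Rogozin inequality gives $\mathbb P(S_k\in I)\lesssim(1+|I|)/\sqrt k$ for every interval $I$. Since each $S_k$ is also atomless, for every fixed $H$,
$$\lim_{\beta\downarrow0}\ \limsup_{h\to\infty}\sum_{k\le\beta h^2}k^{-1}\mathbb P(|S_k|\le Hk/h)=0.$$

**(b)** We have $\sum_kK_0(k,[-a,a])\lesssim1+\log^+(ah)$. Indeed, the terms with $k\le a^{-2}$ sum to $O(1)$ by the same inequality. Those with $a^{-2}<k\le h^2$ are at most $1/k$. For $k>h^2$, the event $R_k\le h$ forces the sums over any two stretches of length $\lceil h^2\rceil$ to differ by at most $2h$. Taking disjoint pairs of stretches shows that its probability decays exponentially in $k/h^2$.

**(c)** By Donsker's theorem, a stretch of length $\lceil h^2\rceil$ contains both a rise and a fall of size $h$ with probability bounded below. Such a stretch contains some $\tau_j$, so the $\tau_j/h^2$ have uniformly exponential tails for each $j$. With probability bounded below, the stretch contains neither. Hence the largest number of disjoint intervals $I\subset[1,\ell]$ with $|\sum_I\epsilon_i|\ge h$ has every $L^m$ norm of order at most $1+\ell/h^2$.

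**(d)** For $H\ge1$,
$$\mathbb P\Big(\Big|\sum_I\epsilon_i\Big|\ge\lambda+\frac{H|I|}h\text{ for some interval }I\subset[1,\ell]\Big)\lesssim\Big(1+\frac{\ell}{h^2}\Big)H^{-\eta/2}.$$
For $H\le h^2$, cut $[1,\ell]$ into stretches of length $k=\lceil h^2/(8H)\rceil$. The event requires an oscillation of at least $h/8$ on one of them. By the Doob and Marcinkiewicz–Zygmund inequalities, each has probability $O(k^{1+\eta/2}h^{-2-\eta})$. For $H>h^2$, the event requires some $|\epsilon_i|\ge H/h$, and Markov's inequality applies.

*Proof of Theorem 3.2.* Use the coordinates $t=k/h^2$ and $u=ah$, and let $q=e^{-p/h^2}$ with $p>0$.

*Step 1: steps.* A Brownian bridge of length $t$ has range at most $1$ with probability $\sqrt{2\pi}\,t^{3/2}\theta_0(t)$. This is the law of Kuiper (1960) after Poisson summation. By (6) and Donsker's theorem, $K_0$ converges vaguely to
$$e^{-tu^2/2}\,t\theta_0(t)\,dt\,du.$$
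Estimate (a) controls small $t$, and $q^k$ controls large $t$. Thus $W_0\to A\,du$ vaguely, by (10).

*Step 2: the functions $\rho_\pm$ at $x=1$.* Let $X_k=S_k-ku/h$, and let $\xi$ be the first $k\ge1$ with $X_k\notin(0,h)$. Put $\alpha_+=\mathbb E[q^\xi;X_\xi\ge h]$, and define $\alpha_-$ in the same way from $-X$. Let $\tau$ be the first time at which $X$ has fallen by $h$ from its running maximum.

On the event $X_\xi\ge h$, run $X$ until $\tau$. We can split this path at $\xi$, or at its maximum. By Lemma 2.2, the two splittings give
$$\alpha_+\,\mathbb Eq^\tau=\rho_+(u/h)\,\alpha_-. \tag{13}$$
The same identity at $u=p=0$ shows that $\omega$ is the value of $\alpha_+/\alpha_-$ there. Donsker's theorem and the drawdown formula of Taylor (1975), for Brownian motion with drift $-u$, give
$$\mathbb Eq^\tau\longrightarrow\frac{\kappa e^u}{\kappa\cosh\kappa+u\sinh\kappa}=\frac{e^uD}{C+u}. \tag{14}$$

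We claim that $\alpha_+/(\omega\alpha_-)\to e^{-2u}$. Splitting $X$ at its successive maxima gives $\mathbb Eq^\tau=\alpha_-/(1-\chi)$. Here $\chi$ is the generating function of the first ascending ladder epoch, on the event that $X$ has stayed above $-h$.

The cyclic lemma (Feller, 1971, XII.6) says that a sequence with positive sum has $m\ge1$ cyclic shifts that end in a ladder epoch, each having exactly $m$ ladder epochs. Such a shift has positive suffix sums. It therefore has no fall of size $h$ exactly when every cyclic interval has sum greater than $-h$. Let $E_k(u)$ be the event that $X_k>0$ and the first $k$ increments of $X$ have this last property. Then
$$-\log(1-\chi)=\sum_{m\ge1}\frac{\chi^m}{m}=\sum_{k\ge1}\frac{q^k}k\,\mathbb P(E_k(u)).$$
Consequently
$$\log\frac{\alpha_-(u,p)}{\alpha_-(0,0)}=\log\mathbb Eq^\tau-\sum_{k\ge1}\frac{q^k\,\mathbb P(E_k(u))-\mathbb P(E_k(0))}k.$$

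For $k\le\beta h^2$ with $\beta$ small, the numerator is bounded in absolute value by
$$pk/h^2+\mathbb P(|S_k|\le|u|k/h)+\mathbb P\big(\max_{j\le k}|S_j|\ge h/8\big).$$
These terms are negligible as $\beta\downarrow0$, by (a) and Kolmogorov's inequality. The terms with $k\ge h^2/\beta$ are negligible by (c) and the factor $q^k$. Donsker's theorem handles the remaining terms. The same argument applies to $\alpha_+$. So $\alpha_+/(\omega\alpha_-)$ has a limit that does not depend on the noise law.

We evaluate it for Gaussian noise, where $\omega=1$. A change of measure gives
$$\alpha_\pm=\mathbb E\big[\exp\{\mp uS_\xi/h-\kappa^2\xi/(2h^2)\};\ S_\xi\ge h\big],$$
with $\xi$ now the exit time of $S$. Given $\xi$ and the earlier path, the overshoot $S_\xi-h$ is stochastically smaller than $|N(0,1)|$. Hence the ratio tends to $e^{-2u}$, as claimed.

By (13), (14) and symmetry,
$$\tilde\rho_+:=\rho_+/\omega\to r_0(u):=\frac{e^{-u}D}{C+u},\qquad \tilde\rho_-:=\omega\rho_-\to r_0(-u).$$
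The convergence is locally uniform, since the functions are monotone and the limits are continuous.

*Step 3: peaks and valleys.* Put $\tilde W_+=W_+/\omega$ and $\tilde W_-=\omega W_-$. At $x=1$, equation (7) and its mirror image read
$$\begin{aligned}d\tilde W_++\tilde\rho_+^2\,d\tilde W_-&=-d\tilde\rho_+-2\tilde\rho_+\,dW_0,\\ \tilde\rho_-^2\,d\tilde W_++d\tilde W_-&=d\tilde\rho_--2\tilde\rho_-\,dW_0.\end{aligned}$$
We treat this as a linear system for $\tilde W_\pm$. Its right sides converge vaguely, with locally bounded variation. Its determinant tends to $1-r_0(u)^2r_0(-u)^2$. This is positive, because $r_0(u)r_0(-u)$ is a product of two Laplace transforms (14) and $p>0$. So $\tilde W_\pm$ converge vaguely to the unique solution of the limiting system.

By (9),
$$-e^u(C+u)^2r_0'=(D+uB)(C+u)+D(1+uA)=B(C+u)^2+2AD(C+u)+BD^2. \tag{15}$$
That is, $r_0$ solves the differential equation in (12) with $x=1$, on all of $\mathbb R$. The solution of the limiting system is therefore $e^{\mp u}B\,du$.

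This holds for every $p>0$. By (10) and the continuity theorem for Laplace transforms, $K_+/\omega$ and $\omega K_-$ converge vaguely to
$$e^{\mp u-tu^2/2}\,t\theta_1(t)\,dt\,du.$$

A positive excursion has one more peak than it has valleys. Its law in Lemma 2.3 is thus a product of the kernels $K_0$, $K_+/\omega$ and $\omega K_-$. The sum of its peak levels minus the sum of its valley levels is $\frac12\sum|u_{i+1}-u_i|$. This proves vague convergence to (11), for each $m$ and each sign pattern.

*Step 4: no mass is lost.* Let $r(u)$ be the integral of $x^Ne^{-pT}$ against (11), over configurations with all levels above $u$. Splitting at the lowest piece gives the integrated form of (12).

For $x=1$ and $p=0$, the function $r_0=e^{-2u}$ solves that equation. Induction on the maximal number of pieces then gives $r\le e^{-2u}$ for all $x\le1$ and $p\ge0$.

The difference of two solutions of (12) satisfies a linear equation whose coefficient tends to zero as $u\to\infty$, since $A\to0$ and $e^uB$ is bounded. The difference is also $O(e^{-2u})$, so it vanishes. Hence $r=r_0$ when $x=1$. In particular (11) has mass one, and the convergence is weak.

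*Step 5: moments.* It suffices to bound all moments uniformly in $h$. The first excursion lies in $[0,\tau_2]$, so (c) bounds the moments of $T$. A peak of length $k$ and level $a>0$ has error sum $h+ka$. So (c) also bounds the moments of the number $P$ of peaks.

Let $a^*$ be the highest level. Applying (d) with $\ell=h^2H^{\eta/4}$ gives $\mathbb P(a^*h>H)\lesssim H^{-\eta/4}$. By (5), given the levels of the peaks and valleys, the number of steps is Poisson. By (b), its mean is at most a constant times $P(1+\log^+(a^*h))$. All moments of this quantity are bounded. ∎

Thus, **under (1), the limiting law of an excursion depends on the noise only through its variance**. In Section 5 we show that, under (11),
$$\mathbb ET=1,\qquad \mathbb EN=\frac{\pi^2}3,\qquad \operatorname{Var}\Big(N-\frac{\pi^2}3T\Big)=v,\qquad \mathbb E\,\#\{\text{peaks and valleys}\}=\frac{\pi^2+3}9. \tag{16}$$

### The Number of False Jumps

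We now prove Theorem 1.1. Call a positive excursion followed by a negative one a *cycle*. Let $\nu_\lambda$ be the mean number of pieces of a cycle divided by its mean length. Theorem 3.2 and (16) give $h^2\nu_\lambda\to\pi^2/3$. Choose an integer $w\asymp h^2$ with $4w\le b_{\min}$.

*Step 1: the interior of a block.* Remove $w$ coordinates from each end of block $l$, and apply the construction of Lemma 2.3 to the remaining errors. Keep the complete cycles whose neighboring segments are also determined by these errors. They are part of $\widehat\mu-\mu^0$. Let $M_l$ be their total number of pieces.

By (c), these cycles cover all but $O_P(h^2)$ coordinates at each end of the block. Hence $M_l-b_l\nu_\lambda$ equals, up to $O_P(1)$, the sum over these cycles of
$$\text{number of pieces}-\nu_\lambda\times\text{length}.$$
These are the initial terms of a centered i.i.d. sequence with bounded moments and variance tending to $2v$.

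If $b_l/h^2\to\infty$, the number of cycles is $(1+o_P(1))b_l/(2h^2)$. Kolmogorov's inequality lets us replace it by that deterministic value. Lyapunov's theorem then gives
$$\frac{M_l-b_l\nu_\lambda}{\sqrt{vb_l/h^2}}\Longrightarrow N(0,1). \tag{17}$$
If $b_l/h^2$ stays bounded, then $M_l-b_l\nu_\lambda=O_P(1)$.

*Step 2: the fit near the ends of the blocks.* Fix a large $L$. Let $U$ be the set of coordinates within $Lh^2$ of an end of a block. Let $\mathcal G$ be the event that
$$\Big|\sum_I\epsilon_i\Big|<\lambda+H|I|/h$$
for every interval $I$ in the $w$-neighborhood of $U$. By (d), a large fixed $H$ makes $\mathbb P(\mathcal G)$ as close to one as we wish.

Put $a_0=H/h+2h/w$, which is $O(1/h)$. On $\mathcal G$, for $i\in U$,
$$\min_{|j-i|<w}\mu_j^0-a_0\ \le\ \widehat\mu_i\ \le\ \max_{|j-i|<w}\mu_j^0+a_0. \tag{18}$$
Suppose the upper bound fails. Let $I$ be the largest interval around $i$, inside $(i-w,i+w)$, on which $\widehat\mu\ge\widehat\mu_i$. If $|I|\ge w$, then (3) gives $\sum_I\epsilon_k\ge a_0|I|-h$. If $|I|<w$, each end of $I$ is a jump or an end of the sample, and at least one is a jump. Then (3) gives $\sum_I\epsilon_k\ge a_0|I|+\lambda$. Both contradict $\mathcal G$. The lower bound is symmetric.

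*Step 3: pieces close to the signal.* Call a piece *close* if it meets $U$, lies in one block without touching its ends, and has level within $a_0$ of the block mean. We show that there are $O_P(1)$ close pieces.

A close peak or valley of length $k$ has $|\sum\epsilon_i|\ge h-ka_0$. On $\mathcal G$ this forces $k\gtrsim h^2$, so there are $O(1)$ of them.

An interval is an upward step at level $a$ exactly when three conditions hold. Its own data satisfy the step condition, the $(0,+)$ solution to its left ends below $a$, and the $(+,0)$ solution to its right starts above $a$. The last two conditions say that, after deleting the interval, the fused lasso jumps upwards across $a$ at the point of deletion. They do not involve the deleted errors.

The expected number of close upward steps is therefore at most an integral of $K_0(k,da)$, over $k\ge1$ and $|a|\le a_0$, against an expected number of upcrossings. These are upcrossings of the block mean plus $a$, within $Lh^2$ of the ends of the shortened block. By (4), two successive upcrossings enclose an interval with $|\sum\epsilon_i|\ge h$. So their expected number is $O(1)$ by (c), and the integral is $O(1)$ by (b). Downward steps are symmetric.

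By (18), it remains only to count the pieces within distance $w$ of a true jump.

*Step 4: a true jump.* By symmetry, suppose the mean rises from $0$ to $\Delta\ge c$ at $t$. Let $\bar Y$ be the isotonic regression of $Y$ on the window $[t-w,t+w)$. Work on $\mathcal G$, and take $a\in[a_0,\Delta-a_0)$.

By (18), $\widehat\mu\le a$ at the left end of the window and $\widehat\mu>a$ at the right end. It crosses $a$ only once. Otherwise the window would contain intervals $I$ and $I'$ as in (4), with $I$ before $I'$. Either $I$ lies in the left block or $I'$ lies in the right block, and each contradicts $\mathcal G$.

At the crossing $z=\lambda$. By (3), the crossing is therefore the last minimizer of the partial sums of $Y-a$ over the window. That is also where $\bar Y$ crosses $a$. Hence $\widehat\mu$ and $\bar Y$ have the same pieces with levels in $(a_0,\Delta-a_0)$.

For small fixed $\beta>0$, the event
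$$\bar Y_{t-1}>\beta,\qquad \bar Y_t<\Delta-\beta \tag{19}$$
has probability close to one for large $n$. To see the first inequality, measure the partial sums of $Y-\beta$ from their value at the true jump. On the right they have drift at least $c/2$, so their minimum is $-O_P(1)$. On the left their minimum tends to $-\infty$ in probability as $w\to\infty$ and $\beta\downarrow0$. The second inequality is symmetric. By (18) and (19), all other pieces of $\widehat\mu$ that meet the window are close, apart from $O(1)$ that touch an end of a block.

Let $Q$ be the number of positive pieces in the isotonic regression of the errors on $[t-w,t)$. Let $Q'$ be the number of negative pieces in that on $[t,t+w)$. We use the classical description of these pieces (Spitzer, 1956; Abramson and Pitman, 2011). Their lengths are distributed as the cycle lengths of a uniform permutation of $w$ elements. Given the lengths $k$, the sums are independent copies of the $S_k$.

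In particular, the expected number of pieces with levels in a set $E$ is $\sum_{k\le w}k^{-1}\mathbb P(S_k/k\in E)$. This is $O(1)$ for $E=[-a_0,a_0]$ by the inequality in (a), and for $E=\{|a|>\beta\}$ by Chebyshev's inequality.

The regression $\bar Y$ arises from those of the two halves by pooling pieces at the junction into at most one new piece. On (19), only pieces whose levels differ from their block mean by more than $\beta$ are pooled. So the window contains $Q+Q'+O_P(1)$ pieces of $\widehat\mu$, of which only $O_P(1)$ are peaks or valleys.

The Berry–Esseen bound gives $\sum_kk^{-1}|\mathbb P(S_k>0)-\frac12|<\infty$. The number of cycles of the permutation is a sum of independent Bernoulli$(1/j)$ variables. Hence, up to $O_P(1)$, $Q$ is a sum of independent Bernoulli$(1/(2j))$ variables over $j\le w$. Since $\frac12\log w=\log\lambda+O(1)$,
$$\frac{Q-\log\lambda}{\sqrt{\log\lambda}}\Longrightarrow N(0,1), \tag{20}$$
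and the same holds for $Q'$.

*Step 5: conclusion.* We have shown that
$$|\widehat{\mathcal J}\setminus\mathcal J^0|=\sum_{l=1}^{J+1}M_l+\sum_{l=1}^J(Q_l+Q_l')+O_P(1).$$
The summands depend on disjoint sets of errors, so they are independent. Pass to subsequences along which each $b_l/h^2$ is bounded or diverges. Then (17) and (20) give the central limit theorem.

All but $O_P(1)$ of the peaks and valleys lie in the cycles of Step 1. The law of large numbers and (16) give their number. ∎

## 4 Discussion

In this paper I have extended Andersen's theorem from one barrier to two, and used it to find the law of the false jumps of the fused lasso. Under the assumptions of Theorem 1.1 they have two independent sources. Each true jump is surrounded by a monotone run of about $2\log\lambda$ false ones. Elsewhere they occur at the rate $\pi^2\sigma^2/(12\lambda^2)$, and a fraction $1/3+1/\pi^2$ of the resulting pieces are local extrema.

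The result also locates the knots of the solution path. The number of jumps is nonincreasing in $\lambda$ (Friedman et al., 2007). For a constant signal and noise satisfying (1), Theorem 1.1 therefore shows that the $k$th jump enters at
$$\lambda_k=(1+o_P(1))\,\pi\sigma\sqrt{\frac n{12k}},\qquad k\to\infty,\quad k=o(n).$$

Theorem 1.1 has two limitations. It is centered at $\nu_\lambda$, which is defined exactly but evaluated only to first order. It also does not cover blocks much shorter than $\lambda^2$, although Theorem 3.1 remains exact for their block solutions.

## 5 Appendix: Evaluation of the Constants

We prove (16). Since $\mathbb Ee^{-pT}=r_0(0)=1/\cosh\sqrt{2p}$, we have $\mathbb ET=1$ and $\operatorname{Var}T=2/3$.

Mark one piece, at level $u$, and split repeatedly at the lowest piece until the marked one is reached. The pieces passed on the way have increasing levels, and each has weight $2(A+e^uBr_0)\,du$. By (9), $A+e^uBr_0=(\log(C+u))'$. Summing over these pieces gives the factor
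$$G(u)=\exp\int_0^u2(A+e^sBr_0)\,ds=\Big(\frac{C+u}{C_0}\Big)^2,\qquad C_0=\sqrt{2p}\coth\sqrt{2p}.$$
The weight of the configurations above $u$ with one marked piece is therefore
$$r_1(u)=G(u)^{-1}\int_u^\infty G\,(-r_0').$$
All terms are nonnegative, so the summation is justified.

**The means.** At $p=0$ we have $r_0=e^{-2u}$ and $G=D^2e^{2u}$. Put $I(u)=\int_u^\infty D^2$, so that $r_1=2I/G$. Expanding $\sinh^{-2}u=4\sum_jje^{-2ju}$ gives
$$\int_0^\infty\frac{u^s}{\sinh^2u}\,du=2^{1-s}\Gamma(s+1)\zeta(s). \tag{21}$$
Hence $\mathbb EN=2I(0)=\pi^2/3$.

Marking only peaks and valleys gives
$$\int_0^\infty G\,(e^{-u}B+e^uBr_0^2)\,du=2\int_0^\infty\frac{C(C-1)}{\sinh^2u}\,du=\frac{\pi^2+3}9.$$
The last equality holds because the last integrand is $D^2/3$ plus the derivative of $(C+D^2-2CD^2)/(6u)$.

**The variance of $N$.** Keep $p=0$ and mark two pieces. Split until the lowest piece is marked or separates the two marks. This gives
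$$\mathbb E\binom N2=\int_0^\infty\big(G'r_1+Ge^uBr_1^2\big)=\int_0^\infty\big(2I(\log G)'+I^2\Psi'\big),\qquad \Psi=\frac{1-e^{-2u}-2u}{u^2}.$$
Here $\Psi(0)=-2$ and $D^2\Psi=2(C-u)'$. Integration by parts yields
$$\mathbb E\binom N2=2I(0)^2+4\int_0^\infty D^2(C-1+\log D).$$
Since $D^2(C-1)=-uDD'$ has integral $\pi^2/12$,
$$\operatorname{Var}N=\pi^2+8\int_0^\infty D^2\log D.$$

Write $\log D=\log(2u)-u-\log(1-e^{-2u})$, and let $\gamma$ be Euler's constant. By (21), the first two terms contribute $\zeta'(2)+(\frac32-\gamma)\zeta(2)$ and $-\frac32\zeta(3)$ to the integral. The third contributes
$$\sum_{j,k\ge1}\frac j{k(j+k)^3}=2\zeta(3)-\zeta(2),$$
by Euler's identity $\sum_{k<m}k^{-1}m^{-2}=\zeta(3)$. Therefore
$$\operatorname{Var}N=\pi^2+4\zeta(3)+8\zeta'(2)+\frac{4\pi^2}3\Big(\frac12-\gamma\Big). \tag{22}$$

**The covariance.** By (9), (15) and one integration by parts,
$$\mathbb E[Ne^{-pT}]=r_1(0)=C_0^{-2}\int_0^\infty e^{-u}D\,(C+u+2)\,du.$$
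Differentiate at $p=0$, using $C_0=1+2p/3+O(p^2)$:
$$\mathbb E[NT]=\frac{4\pi^2}9-\int_0^\infty e^{-u}\big(AD-B(C+u)-2B\big)\,du.$$
At $p=0$ we have $e^{-u}B(C+u)=C''/2$ and $e^{-u}AD=1-C'-C''/2$. Both have integral $1/2$, so these terms cancel.

For the remaining term, substitute $y=2u$ and insert a factor $y^s$. Termwise integration for $s>1$ gives
$$\int_0^\infty y^s\sum_{j\ge1}\Big(2j-1-\frac2y\Big)e^{-jy}\,dy=\Gamma(s+1)\Big(2\zeta(s)-\zeta(s+1)-\frac{2\zeta(s)}s\Big).$$
The left side is analytic for $\operatorname{Re}s>-1$. Letting $s\to0$ gives $\int_0^\infty e^{-u}B\,du=\log(2\pi)-\gamma-1$. Hence
$$\operatorname{Cov}(N,T)=\frac{\pi^2}9+2\big(\log(2\pi)-\gamma-1\big). \tag{23}$$

Combining (22), (23) and $\operatorname{Var}T=2/3$, we obtain
$$\operatorname{Var}\Big(N-\frac{\pi^2}3T\Big)=3\pi^2+4\zeta(3)+8\zeta'(2)-\frac{4\pi^2}3\log(2\pi)=v.\qquad∎$$

## References

Abramson, J. and Pitman, J. (2011). Concave majorants of random walks and related Poisson processes, *Combinatorics, Probability and Computing*, 20, 651–682.

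Andersen, E. S. (1953, 1954). On the fluctuations of sums of random variables I, II, *Mathematica Scandinavica*, 1, 263–285, and 2, 195–223.

Chambolle, A. (2005). Total variation minimization and a class of binary MRF models, *Lecture Notes in Computer Science*, 3757, 136–152.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution, *Annals of Statistics*, 29, 1–65.

Fan, Z. and Guan, L. (2018). Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs, *Annals of Statistics*, 46; arXiv:1703.01421.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley.

Friedman, J., Hastie, T., Höfling, H. and Tibshirani, R. (2007). Pathwise coordinate optimization, *Annals of Applied Statistics*, 1, 302–332.

Ghoshal, D., Goswami, S. and Chatterjee, S. (2026). Limit distribution theory for univariate total variation denoising, arXiv:2612.47023.

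Groeneboom, P. (1983). The concave majorant of Brownian motion, *Annals of Probability*, 11, 1016–1027.

Kac, M. (1954). Toeplitz matrices, translation kernels and a related problem in probability theory, *Duke Mathematical Journal*, 21, 501–509.

Kuiper, N. H. (1960). Tests concerning random points on a circle, *Indagationes Mathematicae*, 22, 38–47.

Lifshits, M. and Podchishchailov, A. (2025). Asymptotic distribution of the derivative of the taut string accompanying Wiener process, preprint.

Lin, K., Sharpnack, J., Rinaldo, A. and Tibshirani, R. J. (2016). Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates, arXiv:1606.06746.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines, *Annals of Statistics*, 25, 387–413.

Neveu, J. and Pitman, J. (1989). Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion, *Séminaire de Probabilités XXIII*, 239–247.

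Ota, H. and Kuzumoto, T. (2026). A universal logistic limit and confidence intervals from total variation denoising, arXiv:2612.50448.

Rinaldo, A. (2009). Properties and refinements of the fused lasso, *Annals of Statistics*, 37, 2922–2952.

Rinaldo, A. Corrections to Properties and Refinements of the Fused Lasso, available at http://www.stat.cmu.edu/~arinaldo/Fused_Correction.pdf

Rojas, C. R. and Wahlberg, B. (2014). On change point detection using the fused lasso method, arXiv:1401.5408.

Schertzer, E. (2018). Renewal structure of the Brownian taut string, *Stochastic Processes and their Applications*, 128, 487–504.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory, *Transactions of the American Mathematical Society*, 82, 323–339.

Taylor, H. M. (1975). A stopped Brownian motion formula, *Annals of Probability*, 3, 234–246.
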